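# ON THE LARGEST NEAREST NEIGHBOR DISTANCE AND THE CONSISTENCY OF LIKELIHOOD CROSS-VALIDATION OVER BANDWIDTH MATRICES

Claude

*Autonomous unpublished manuscript*

A density $f$ on $\mathbb R^d$ is estimated by a kernel estimate $f_n$ whose bandwidth matrix maximizes the leave-one-out likelihood over a cone containing the identity, possibly over all invertible matrices. The kernel is a compactly supported, Riemann integrable density, bounded away from zero near the origin. Under an entropy condition, which is void for a single smoothing factor, $\int|f_n-f|$ tends to zero almost surely (or in probability) if and only if the largest nearest neighbor distance does. On the line, this removes the monotonicity assumptions from a theorem of Broniatowski, Deheuvels and Devroye. The entropy condition is sharp in the following sense: every compactly supported density violating it has arbitrarily small bounded, compactly supported contaminations for which $f_n$ is inconsistent.

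*Key words and phrases.* Kernel estimate, cross-validation, bandwidth matrix, consistency, stability of extremes, entropy.

## 1. Introduction

Suppose that $X_1,X_2,\dots$ are independent random vectors of $\mathbb R^d$ with law $\mu$ and density $f$. Each invertible $d\times d$ matrix $H$ defines a kernel estimate

$$f_{n,H}(x)=\frac1n\sum_{i=1}^nK_H(x-X_i),\qquad K_H(x)=\frac{K(H^{-1}x)}{|\det H|}.\tag{1.1}$$

With $B$ denoting the closed unit ball, our assumptions on the kernel are:

(K1) $K$ is a Borel probability density.

(K2) $m1_{rB}\le K\le M1_{RB}$ for some positive constants $m,r,M,R$.

(K3) $K$ is continuous almost everywhere.

Likelihood cross-validation [Habbema, Hermans and van den Broek (1974) and Duin (1976)] gives $H$ the score

$$L_n(H)=\frac1n\sum_{j=1}^n\log f^{(j)}_{n,H}(X_j),\qquad f^{(j)}_{n,H}(x)=\frac1n\sum_{i\ne j}K_H(x-X_i).\tag{1.2}$$

Let $\mathcal H$ be a *cone*, by which we mean a set of invertible matrices that contains the identity $I$ and is closed under multiplication by positive numbers. The main examples are the *scalar* cone $\{hI:h>0\}$, the *diagonal* cone of positive diagonal matrices, and the *full* cone of all invertible matrices. Given positive constants $\eta_n\to0$, let $H_n\in\mathcal H$, $n\ge2d$, be any measurable function of the data with

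$$L_n(H_n)\ge\sup_{H\in\mathcal H}L_n(H)-\eta_n.\tag{1.3}$$

We put $f_n=f_{n,H_n}$, $J_n(H)=\int|f_{n,H}-f|$ and $J_n=J_n(H_n)$.

For a single smoothing factor and compactly supported $f$, consistency goes back to Chow, Geman and Wu (1983) and Devroye and Györfi (1985). Schuster and Gregory (1981) found that long tails destroy it. The closest result to ours is Theorem 1 of Broniatowski, Deheuvels and Devroye [BDD] (1989), which concerns $d=1$ and the sample extremes $X_{1,n}$ and $X_{n,n}$. These are called *stable* (*strongly stable*) if, after subtraction of suitable constants, they tend to zero in probability (almost surely). BDD show that stability is necessary for weak consistency, and strong stability for strong consistency. They obtain the converses when the distribution function $F$ is such that $(1-F)/f$ and $F/f$ are monotone in the respective tails.

Finer asymptotics for one smoothing factor are available under smoothness or tail assumptions, or for modified scores [Marron (1985), Hall (1987a, b) and van Es (1991)]. The score (1.2) is also used in practice to select matrices [see, e.g., Zhang, King and Hyndman (2006)], but we know of no consistency theorem for unrestricted maximization over matrices.

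In $\mathbb R^d$ the role of the extremes is taken by the *largest gap* $D_n$, which is governed by the ball probabilities $p_t$:

$$D_n=\max_{j\le n}\ \min_{i\le n,\,i\ne j}|X_i-X_j|,\qquad p_t(x)=\mu(x+tB).$$

Matrices bring a second obstacle, because a long and thin kernel can have a large likelihood. Let $U$ be the uniform density on $B$, let $\|\cdot\|$ be the operator norm, and consider the condition

$$\sup_{H\in\mathcal H,\ \|H\|=1}\int f\log_+(f\star U_H)<\infty.\tag{E}$$

It holds *for every density* when the cone is scalar or $d=1$. It holds for every cone when $\int f\log_+f<\infty$. For the full cone, $d\ge2$ and compactly supported $f$, it says that the projections of $\mu$ on hyperplanes have uniformly bounded entropies (see Lemma 4).

**THEOREM 1.** *Assume* (K1)–(K3).

(i) *Under* (E), *the following are equivalent:* (a) $J_n\to0$ *almost surely;* (b) $D_n\to0$ *almost surely;* (c) *for every* $t>0$,

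$$\int\frac{\mu(dx)}{p_t(x)}<\infty.\tag{1.4}$$

(ii) *Under* (E), *the following are equivalent:* (a) $J_n\to0$ *in probability;* (b) $D_n\to0$ *in probability;* (c) *for every* $t>0$,

$$\mu\{x:p_t(x)\le s\}=o(s)\quad\text{as }s\downarrow0.\tag{1.5}$$

(iii) *If $d=1$ and $f$ is any density, then $J_n\to0$ almost surely (resp. in probability) if and only if both sample extremes are strongly stable (resp. stable).*

For one smoothing factor, Theorem 1 decides consistency for every density in every dimension. Conditions (1.4) and (1.5) are unaffected when $f$ is multiplied by a function bounded away from $0$ and $\infty$. Thus a density proportional to $(2+\sin x^3)e^{-x^2/2}$, whose hazard rate oscillates, is estimated consistently.

With several smoothing factors, compact support no longer guarantees consistency. Theorem 5 shows that a compactly supported density $g$ satisfies (E) if and only if $f_n$ is consistent for all mixtures $(1-\alpha)g+\alpha u$. Here $0<\alpha<1$ is fixed and $u$ ranges over the bounded densities with compact support. We do not claim that each individual density violating (E) leads to inconsistency.

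The gap can also determine the size of the error. BDD show that, for a class of tails of Gumbel type, $\mathbb EJ_n$ cannot decrease at any polynomial rate. Theorem 6 gives an asymptotic equivalent of $J_n$. It assumes the scalar cone, a radially nonincreasing kernel, $\eta_n=O(1/n)$, regularly varying biases, and a gap that tends to zero more slowly than any power of $n$. For the standard normal density it shows that $J_n/D_n^2$ converges in probability to an explicit positive constant.

**REMARK 1.** Condition (K3) is not listed by BDD, but the uniform law of large numbers in their Lemma 4 needs some such hypothesis. To see this, double the uniform kernel on a dense $G_\delta$ null set $N\subset\mathbb R$. By Baire's theorem, there is a dense set of $h$ for which all $(X_i-X_j)/h$, $i\ne j$, lie in $N$. At these $h$ the score rises by $\log2$, while $f\star K_h$ is unchanged.

**REMARK 2.** The supremum in (1.3) is almost surely finite. Indeed, $L_n(hI)>-\infty$ for $h\ge D_n/r$, and

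$$L_n(H)\le\log(M/|\det H|).\tag{1.6}$$

If $L_n(H)>-\infty$, the graph joining $i\ne j$ when $X_i-X_j\in RHB$ has no isolated vertex. For $n\ge2d$ it therefore contains a forest with $d$ edges. Almost surely, the $d$ differences along each such forest are linearly independent, so Hadamard's inequality bounds $|\det H|$ from below.

Sections 2–4 prove Theorem 1, and Sections 5 and 6 contain the two complements. Throughout, $|A|$ is the volume of a set $A$, and an *ellipsoid* is a set $HB$ with $H$ invertible. Statements in probability are deduced from pathwise ones by extracting almost surely convergent subsequences. We often use the inequality of McDiarmid (1989), which contains Hoeffding's: if changing any one of $n$ independent arguments changes $Z$ by at most $c$, then

$$\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\{-2t^2/(nc^2)\}.\tag{1.7}$$

## 2. Small gaps are necessary

This direction adapts arguments of Schuster and Gregory (1981) and BDD.

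**THEOREM 2.** *Assume* (K1) *and* (K2). *For any density and any cone, if $J_n\to0$ almost surely (resp. in probability), then $H_n\to0$ and $D_n\to0$ in the same sense.*

**PROOF.** The empirical measures $\mu_n$ converge weakly to $\mu$ almost surely. On that event, Lemma 1 below gives $H_n\to0$ along any subsequence on which $J_n\to0$. Since $L_n(H_n)>-\infty$, we also have $D_n\le R\|H_n\|$. □

**LEMMA 1.** *Let the probability measures $\nu_k$ converge weakly to $\mu$, and let $G_k$ be invertible matrices. If $\int|\nu_k\star K_{G_k}-f|\to0$, then $G_k\to0$.*

**PROOF.** Let $\phi_k,\phi,\psi$ be the characteristic functions of $\nu_k,\mu,K$. Then $\phi_k(t)\to\phi(t)$ and $\phi_k(t)\psi(G_k^{\mathsf T}t)\to\phi(t)$. Hence $\psi(G_k^{\mathsf T}t)\to1$ for all $t$ near the origin. As $K$ is a density, $\sup_{|s|\ge a}|\psi(s)|<1$ for each $a>0$. So $G_k^{\mathsf T}t\to0$ for these $t$. □

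The next lemma supplies the moments used in Section 3.

**LEMMA 2.** *If $D_n\to0$ in probability, then $|X_1|$ has moments of all orders.*

**PROOF.** We may assume that $S(x)=\mathbb P(|X_1|>x)$ never vanishes. Take $n=\lfloor1/S(x)\rfloor$. If one observation has norm above $x+1$ and the others have norm at most $x$, then $D_n>1$. Thus, as $x\to\infty$,

$$\mathbb P(D_n>1)\ge nS(x+1)(1-S(x))^{n-1}=(e^{-1}+o(1))\,S(x+1)/S(x).$$

Hence $S(x+1)/S(x)\to0$. □

## 3. Small gaps are sufficient

Conditions (K1)–(K3) are in force in this section. Let $q$ be the density proportional to $(1+|x|)^{-d-1}$. The use of such a reference density to control logarithms is borrowed from Barron, Györfi and van der Meulen (1992). By Lemma 2 we may work under the assumption

$$\mathbb E|X_1|^{4d+4}<\infty.\tag{3.1}$$

Then $\int f|\log q|<\infty$. Since $\int f\log_+(q/f)\le1$, the integral $\int f\log f$ is well defined in $(-\infty,\infty]$. Moreover $\mathbb Eq(X_1)^{-4}<\infty$, so $\max_{j\le n}q(X_j)^{-4}=o(n)$ almost surely. Therefore, almost surely for all large $n$,

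$$\min_{j\le n}q(X_j)\ge n^{-1/4}\quad\text{and}\quad\max_{i,j\le n}|X_i-X_j|\le Rn.\tag{3.2}$$

**THEOREM 3.** *Assume* (E) *and* (3.1). *With probability one, $H_n\to0$ and $J_n\to0$ along every subsequence on which $D_n\to0$.*

**PROOF.** We use Lemmas 5–8 below and take limits along such a subsequence. Lemma 7 and (1.3) give $\liminf L_n(H_n)\ge\int f\log f$.

If $\int f\log f=\infty$, Lemma 8(B) forces $H_n\to0$. Otherwise Lemma 8(A) gives $\int\sqrt{f\,(f\star K_{H_n})}\to1$. Then $\int|f\star K_{H_n}-f|\to0$, and $H_n\to0$ by Lemma 1.

In both cases $n|\det H_n|\to\infty$ by Lemma 5, and Lemma 6 yields $J_n\to0$. □

We start with a form of a covering argument familiar from nonparametric regression [see, e.g., Devroye and Wagner (1980)]. Put $\kappa=d^{d/2}|B|$.

**LEMMA 3.** *Let $\nu$ be a probability measure and $E$ an ellipsoid. For all $y\in\mathbb R^d$ and $\lambda>0$,*

$$\int_{y+\lambda E}\frac{\nu(dx)}{\nu(x+E)}\le\kappa(1+\lambda)^d.\tag{3.3}$$

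*If $E\subset aB$, then*

$$\int\frac{|E|\,q(x)}{\nu(x+E)}\,\nu(dx)\le\kappa(1+a)^{d+1}.\tag{3.4}$$

**PROOF.** Write $E=HB$, and partition $\mathbb R^d$ into the images $Q$ under $H$ of cubes of side $d^{-1/2}$. Then $|E|=\kappa|Q|$, and $Q\subset x+E$ whenever $x\in Q$. Hence $\int_Q\nu(dx)/\nu(x+E)\le1$. The cells meeting $y+\lambda E$ lie in $y+(1+\lambda)E$, and counting them by volume gives (3.3). For (3.4), sum the bounds $|E|\sup_Qq\le\kappa(1+a)^{d+1}\int_Qq$. □

For $d\ge2$ and a unit vector $e$, let $f^e$ be the density of the orthogonal projection of $X_1$ on $e^\perp$.

**LEMMA 4.** *Let $f$ be any density.*

(A) *For invertible $H$ and $\lambda>0$,*
$$\int f\log_+(f\star U_{\lambda H})\le\int f\log_+(f\star U_H)+\kappa(1+1/\lambda)^d.$$

(B) *Condition* (E) *holds if $\|H\|\,\|H^{-1}\|$ is bounded on $\mathcal H$, or if $\int f\log_+f<\infty$, or if $d\ge2$ and*

$$\sup_e\int f^e\log_+f^e<\infty.\tag{3.5}$$

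*For the diagonal cone it suffices to take the coordinate vectors in* (3.5).

(C) *Let $f$ have compact support and $d\ge2$. Then* (E) *for the full cone implies* (3.5), *and* (E) *for the diagonal cone implies* (3.5) *over the coordinate vectors.*

**PROOF.** We use the elementary inequality

$$\log_+b\le\log_+a+b/a,\qquad a>0,\ b\ge0.\tag{3.6}$$

(A) With $E=HB$, Fubini's theorem and (3.3) give

$$\int\frac{f\star U_{\lambda H}}{f\star U_H}\,d\mu=\lambda^{-d}\int\mu(dy)\int_{y+\lambda E}\frac{\mu(dx)}{\mu(x+E)}\le\kappa(1+1/\lambda)^d.$$

Now apply (3.6).

(B) In the first case the functions $U_H$ in (E) are uniformly bounded. In the second, take $a=f$ in (3.6). In the third, let $\|H\|=1$, let $e$ be the direction of a longest axis of $E=HB$, and let $\pi$ be the projection on $e^\perp$. For diagonal $H$ we can take $e$ to be a coordinate vector. The $(d-1)$-dimensional volume of $\pi E$ equals $C|E|$, where $C$ depends only on $d$. Hence $f\star U_H(x)\le Cw(\pi x)$, where $w$ is the convolution of $f^e$ with the uniform density on $\pi E$. By (3.6), $\int f\log_+(f\star U_H)\le\int f^e\log_+f^e+C$.

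(C) Let $H$ act as the identity on $e$ and as multiplication by $s\in(0,1)$ on $e^\perp$. Let $\lambda$ be twice the diameter of the support. For $x$ in the support, $x+\lambda HB$ contains every point $y$ of the support with $|\pi y-\pi x|\le\lambda s/2$. So $f\star U_{\lambda H}(x)$ is at least $c$ times the average of $f^e$ over the ball of radius $\lambda s/2$ about $\pi x$, where $c>0$ depends only on $\lambda$ and $d$. Let $s\downarrow0$ and use (A), Lebesgue's differentiation theorem and Fatou's lemma. □

To obtain uniformity in $H$, we discretize the set

$$\mathcal G_n=\{H:\|H\|\le n^{3d},\ \|H^{-1}\|\le n^{3d}\}.$$

For $0<\theta\le1/4$, let $\mathcal N_n(\theta)$ be a maximal $\theta n^{-3d}$-separated subset of $\mathcal G_n$. It has at most $(1+2n^{6d}/\theta)^{d^2}$ elements, a number polynomial in $n$. Each $H\in\mathcal G_n$ can be written as

$$H=GA,\qquad G\in\mathcal N_n(\theta),\quad\|A-I\|\le\theta.\tag{3.7}$$

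Define the lower semicontinuous function

$$K^\theta(x)=(1-\theta)^{-d}\sup_{|y-x|<2\theta R}K(y).$$

Then $K\le K^\theta\le2^dM1_{2RB}$. By (K3) and dominated convergence, $\int K^\theta\to1$ as $\theta\downarrow0$. If $K(A^{-1}x)>0$, then $|x-A^{-1}x|\le\theta R$. So $K_A\le K^\theta$, and (3.7) implies

$$K_H\le K^\theta_G\le C_1U_{3RH},\qquad\int|K_H-K_G|\le2\Big(\int K^\theta-1\Big),\tag{3.8}$$

where $C_1$ depends only on $d$, $M$ and $R$. The bound by $C_1U_{3RH}$ uses $2GB\subset3HB$ and $|\det A|\le2^d$.

**LEMMA 5.** *Assume* (3.1) *and fix $T\ge1$. Almost surely for all large $n$, every invertible $H$ with $L_n(H)>-\infty$ satisfies $|\det H|\ge T/n$, and either $H\in\mathcal G_n$ or $L_n(H)\le\log(M/n)$.*

**PROOF.** For an ellipsoid $E$, call $X_j$ *isolated* if $X_j+E$ contains no other observation. Let $N_n(E)$ be the number of isolated observations.

Choose $\lambda$ so that every set of volume at most $1/\lambda$ has $\mu$-measure at most $1/2$. Since $\int\mu(x+E)\,dx=|E|$, the set where $\mu(x+E)>\lambda|E|$ has volume at most $1/\lambda$. Hence, for fixed $T'$ and large $n$, uniformly over $|E|\le T'/n$,

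$$\mathbb EN_n(E)\ge\tfrac12n(1-\lambda T'/n)^{n-1}\ge cn$$

with $c>0$. The sets $X_j+E/2$ attached to isolated observations are disjoint, so a translate of $E$ contains at most $3^d$ isolated observations. Changing one observation therefore changes $N_n(E)$ by at most $3^d+1$. By (1.7), $\mathbb P(N_n(E)=0)$ is exponentially small. The Borel–Cantelli lemma shows that, almost surely for large $n$,

$$N_n(2RGB)>0\quad\text{for all }G\in\mathcal N_n(1/4)\text{ with }|\det G|\le2^dT/n.\tag{3.9}$$

Now let $L_n(H)>-\infty$. Write $H=O\,\mathrm{diag}(s_1,\dots,s_d)\,O'$ with $O,O'$ orthogonal and all $s_l>0$. We claim that, for large $n$, (3.2) and (3.9) imply

$$\prod_{l=1}^d\min(s_l,n)\ge T/n.\tag{3.10}$$

If not, choose $t_l\in[\min(s_l,n),n]$ with product $T/n$, and put $H'=O\,\mathrm{diag}(t_1,\dots,t_d)$. As $t_l\ge n^{-d}$, we have $H'\in\mathcal G_n$. Write $H'=GA$ as in (3.7) with $\theta=1/4$, so that $|\det G|\le2^dT/n$. For each $j$ there is $i\ne j$ such that $z=X_j-X_i$ satisfies $|H^{-1}z|\le R$. Since $t_l^{-2}\le s_l^{-2}+n^{-2}$,

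$$|H'^{-1}z|^2\le|H^{-1}z|^2+|z|^2/n^2\le2R^2.$$

Thus $|G^{-1}z|\le\frac54\sqrt2R<2R$. This gives $N_n(2RGB)=0$, contrary to (3.9).

By (3.10), $|\det H|\ge T/n$. If $\|H\|\le n^3$, then every $s_l\ge n^{-1-3(d-1)}$, so $H\in\mathcal G_n$. If $\|H\|>n^3$, then (3.10) gives $|\det H|\ge n$, and (1.6) applies. □

The use of (1.7) for the $L_1$ error in the next proof follows Devroye (1991).

**LEMMA 6.** *Assume* (3.1). *With probability one, $J_n\to0$ along every subsequence on which $H_n\to0$ and $n|\det H_n|\to\infty$.*

**PROOF.** Changing one observation changes $J_n(G)$ by at most $2/n$. By (1.7), $J_n(G)-\mathbb EJ_n(G)\to0$ almost surely, uniformly over $\mathcal N_n(\theta)$. Also $|J_n(H)-J_n(G)|\le\int|K_H-K_G|$. Letting $\theta\downarrow0$ in (3.8), we see that the convergence is uniform over $\mathcal G_n$. Along the subsequence, $H_n\in\mathcal G_n$ eventually.

It remains to bound $\mathbb EJ_n(H)$ for nonrandom $H$ with $\|H\|\le1$. By the Cauchy–Schwarz inequality,

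$$\Big(\int\sqrt{f\star K_H}\Big)^2\le\int\frac{f\star K_H}{q}\le(1+R)^{d+1}\int\frac fq<\infty.\tag{3.11}$$

The variance of $f_{n,H}(x)$ is at most $M(f\star K_H)(x)/(n|\det H|)$. Consequently

$$\mathbb EJ_n(H)\le\frac{C}{\sqrt{n|\det H|}}+\sup_{|y|\le R\|H\|}\int|f(x-y)-f(x)|\,dx.$$

Translation is continuous in $L_1$, so the lemma follows. □

The last two lemmas bound the score from below and from above.

**LEMMA 7.** *Assume* (3.1). *For each real $c<\int f\log f$ there is $h>0$ such that, almost surely for all large $n$, $D_n\le rh$ implies $L_n(hI)\ge c$.*

**PROOF.** Let $h\le1$, $E=rhB$ and $D_n\le rh$. Then $n\mu_n(X_j+E)\ge2$ for every $j$, so

$$f^{(j)}_{n,hI}(X_j)\ge\frac{m\{n\mu_n(X_j+E)-1\}}{nh^d}\ge\frac{mr^d|B|}2\cdot\frac{\mu_n(X_j+E)}{|E|}.$$

Applying (3.4) to $\nu=\mu_n$, we get the deterministic bound

$$\frac1n\sum_{j=1}^n\frac{q(X_j)}{f^{(j)}_{n,hI}(X_j)}\le C_2,\tag{3.12}$$

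where $C_2$ depends only on $d$, $m$ and $r$.

For $T>1$, let $\varphi_T(y)=\log\min(T,\max(y,1/T))$. Then $\log y\ge\varphi_T(y)-1/(Ty)$ for all $y>0$. Hence

$$L_n(hI)\ge\frac1n\sum_j\log q(X_j)+\frac1n\sum_j\varphi_T\Big(\frac{f^{(j)}_{n,hI}(X_j)}{q(X_j)}\Big)-\frac{C_2}T.\tag{3.13}$$

For fixed $h$, apply (1.7) conditionally on $X_j$ and sum over $j$. This shows that $\max_j|f^{(j)}_{n,hI}(X_j)-f\star K_{hI}(X_j)|\to0$ almost surely. By the strong law of large numbers, for each $\delta>0$ the lower limit of the right side of (3.13) is almost surely at least

$$\int f\log q+\int f\,\varphi_T\Big(\frac{f\star K_{hI}-\delta}{q}\Big)-\frac{C_2}T.$$

As $\delta$ and $h$ tend to zero, the middle term tends to $\int f\varphi_T(f/q)$, because $f\star K_{hI}\to f$ in $\mu$-measure. As $T\to\infty$, the whole expression then tends to $\int f\log f$. □

**LEMMA 8.** *Assume* (3.1). *The following statements hold almost surely.*

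(A) *If $\int f\log f<\infty$, then, with the supremum taken over all invertible $H$,*
$$\limsup_{n\to\infty}\ \sup_H\Big[\exp\Big\{\frac12L_n(H)-\frac12\int f\log f\Big\}-\int\sqrt{f\,(f\star K_H)}\Big]\le0.$$

(B) *If* (E) *holds, then for every $a>0$,*
$$\limsup_{n\to\infty}\ \sup\{L_n(H):H\in\mathcal H,\ \|H\|\ge a\}<\infty.$$

**PROOF.** Fix $0<\varepsilon<1$ and choose $\theta$ with $\int K^\theta\le1+\varepsilon$. Matrices with $L_n(H)\le\log(M/n)$ affect neither assertion. By Lemma 5 we may thus suppose that $H\in\mathcal G_n$ and $|\det H|\ge2^d/n$. The matrix $G$ of (3.7) then has $|\det G|\ge1/n$. For each such $G\in\mathcal N_n(\theta)$, define

$$g=f\star K^\theta_G+\varepsilon q,\qquad\xi(x,y)=\frac{K^\theta_G(x-y)}{g(x)}\,1\{q(x)\ge n^{-1/4}\},\qquad V=\frac1{n^2}\sum_{i\ne j}\xi(X_j,X_i).$$

Under (3.2), Jensen's inequality and (3.8) give

$$L_n(H)\le\frac1n\sum_j\log g(X_j)+\log V.\tag{3.14}$$

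We bound $V$ by the moment method used for subgraph counts by Janson, Oleszkiewicz and Ruciński (2004). There is a constant $C\ge1$, independent of $n$ and $G$, such that

$$\xi\le Cn^{5/4},\qquad\int\xi(x,y)\,\mu(dy)\le1,\qquad\int\xi(x,y)\,\mu(dx)\le C.$$

The first two bounds follow from the definitions. The third follows from (3.3), since

$$\xi(x,y)\le\frac{2^dM}{m}\cdot\frac{1\{x\in y+2RGB\}}{\mu(x+rGB)}.$$

Let $k=\lfloor n^{1/4}\rfloor$ and let $\mathcal I$ be a set of at most $2k$ indices. Sorting the pairs $(i,j)$ by the number of their members in $\mathcal I$, we obtain

$$\mathbb E(V\mid X_i,\ i\in\mathcal I)\le1+4Ck/n+4Ck^2n^{-3/4}\le1+8Cn^{-1/4}.$$

For $l<k$, each term in the expansion of $V^l$ is a nonnegative function of at most $2k$ observations. Hence $\mathbb EV^{l+1}\le(1+8Cn^{-1/4})\,\mathbb EV^l$, and so $\mathbb EV^k\le e^{8C}$. Markov's inequality gives

$$\mathbb P(\log V>\varepsilon)\le e^{8C-\varepsilon k}.\tag{3.15}$$

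Next, $\log g(X_j)\le Y_j:=\log\max(g(X_j),\varepsilon n^{-1/4})$. Uniformly in $G$, the $Y_j$ lie in an interval of length $O(\log n)$, and

$$\mathbb EY_j\le\int f\log g+\int f\log_+(n^{-1/4}/q)=\int f\log g+o(1).$$

By (1.7), for large $n$ their average exceeds $\int f\log g+\varepsilon$ with probability at most $2\exp(-cn/\log^2n)$, where $c>0$. This bound and (3.15) remain summable after multiplication by the size of $\mathcal N_n(\theta)$. So, almost surely for large $n$, all the matrices under consideration satisfy

$$L_n(H)\le\int f\log g+2\varepsilon.\tag{3.16}$$

(A) The function $g-f\star K_H$ is nonnegative and has integral at most $2\varepsilon$. By the inequalities of Jensen and Cauchy–Schwarz,

$$\exp\Big\{\frac12\int f\log\frac gf\Big\}\le\int\sqrt{fg}\le\int\sqrt{f\,(f\star K_H)}+\sqrt{2\varepsilon}.$$

Combine this with (3.16) and let $\varepsilon\downarrow0$ through a sequence.

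(B) By (3.8), $\log g\le\log_+(f\star U_{3RH})+\log(C_1+q(0))$. Apply Lemma 4(A) to $H/\|H\|\in\mathcal H$ with $\lambda=3R\|H\|\ge3Ra$, and use (E) and (3.16). □

Theorems 2 and 3, with Lemma 2, prove that (a) and (b) are equivalent in parts (i) and (ii) of Theorem 1.

## 4. Weak and strong laws for the largest gap

Precise asymptotics of $D_n$ are known for particular families [see, e.g., Penrose (1998) and Hsing and Rootzén (2005)]. We need only convergence to zero, but for all densities. Test (1.4) is a spatial counterpart of the integral tests for maxima of Barndorff-Nielsen (1963) and Resnick and Tomkins (1973).

**THEOREM 4.** *For any density and any $t>0$, condition* (1.4) *is equivalent to $\mathbb P(D_n>t\text{ i.o.})=0$, and condition* (1.5) *is equivalent to $\mathbb P(D_n>t)\to0$.*

**PROOF.** Put $p=p_t(X_1)$, which is positive almost surely. We use two facts. A ball of radius $2t$ contains at most $5^d$ points whose mutual distances exceed $t$. If $|x-y|>2t$, an observation avoids both $x+tB$ and $y+tB$ with probability at most $(1-p_t(x))(1-p_t(y))$.

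Let $A_j$ be the event that $|X_j-X_i|>t$ for all $i<j$. Then $\mathbb P(A_j)=\mathbb E(1-p)^{j-1}$, and $\sum_j\mathbb P(A_j)=\mathbb E(1/p)$. If this is finite, then almost surely only finitely many $A_j$ occur. Each of the corresponding $X_j$ later acquires a neighbor within distance $t$, so $D_n\le t$ eventually.

Suppose instead that $\mathbb E(1/p)=\infty$, and let $Z_n=\sum_{j\le n}1_{A_j}$. For $i<j$, the second fact gives

$$\mathbb P(A_i\cap A_j\cap\{|X_i-X_j|>2t\})\le\mathbb P(A_i)\,\mathbb P(A_{j-1}).$$

With the first fact, this yields $\mathbb EZ_n^2\le5^d\,\mathbb EZ_n+2(\mathbb EZ_n)^2$. By the Paley–Zygmund inequality, $\liminf\mathbb P(Z_n\ge\frac12\mathbb EZ_n)\ge1/8$. So infinitely many $A_j$ occur with positive probability, and $A_j$ implies $D_j>t$.

For the weak law, let $N=N_n(tB)$ as in the proof of Lemma 5. Then $\{D_n>t\}=\{N>0\}$ and $a_n:=\mathbb EN=n\mathbb E(1-p)^{n-1}$. The two facts give

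$$\mathbb EN^2\le5^da_n+\{n\mathbb E(1-p)^{n-2}\}^2\le5^da_n+(2a_n+n2^{2-n})^2,$$

where the last step separates the cases $p\le1/2$ and $p>1/2$. Since $a_n^2\le\mathbb P(N>0)\,\mathbb EN^2$ and $\mathbb P(N>0)\le a_n$, we have $\mathbb P(D_n>t)\to0$ if and only if $a_n\to0$. Finally,

$$\frac ne\,\mathbb P(p\le1/n)\le a_n=\int_0^1\frac{\mathbb P(p\le s)}s\;n(n-1)s(1-s)^{n-2}\,ds.$$

The weights $n(n-1)s(1-s)^{n-2}$ are probability densities that concentrate at zero. Thus $a_n\to0$ is equivalent to (1.5). □

This completes parts (i) and (ii) of Theorem 1. Note that $p_t$ is continuous, and positive on the support of $\mu$. It is therefore bounded away from zero on bounded parts of the support. In particular, (1.4) holds when the support is compact.

**PROOF OF THEOREM 1(iii).** Since (E) is automatic, we need only compare stability with $D_n\to0$. We use two classical results for the case where $F(x)<1$ for all $x$; a bounded maximum is always strongly stable. First, $X_{n,n}$ is stable if and only if

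$$\frac{1-F(x+t)}{1-F(x)}\to0\quad\text{as }x\to\infty,\text{ for each }t>0\tag{4.1}$$

[Gnedenko (1943)]. Second, it is strongly stable if and only if the distance between the two largest observations tends to zero almost surely [Geffroy (1965)]. The minimum is treated symmetrically.

Necessity is due to BDD. If $D_n\to0$ almost surely, Geffroy's criterion applies. If $D_n\to0$ in probability, the proof of Lemma 2, with $1-F$ in place of $S$ and $t$ in place of $1$, gives (4.1).

Suppose now that both extremes are stable, and fix $t,\lambda>0$. By (4.1) there is $a$ such that $p_t(x)\ge\lambda(1-F(x))$ for $x>a$ and $p_t(x)\ge\lambda F(x)$ for $x<-a$. These bounds are trivial for bounded tails. On the part of the support in $[-a,a]$, $p_t$ is bounded away from zero. As $F(X_1)$ is uniform, $\mu\{p_t\le s\}\le2s/\lambda$ for small $s$. This proves (1.5).

Suppose finally that both extremes are strongly stable, with $X_{n,n}-b_n\to0$ almost surely. Since $\mathbb P(X_{n+1,n+1}=X_{n,n})\to1$, we have $b_{n+1}-b_n\to0$. So the increments of the maximum tend to zero almost surely, and likewise those of the minimum. Fix $t>0$, and let $k$ be a random time after which all these increments are at most $t$ in absolute value.

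If $j\le n$ and $X_j>X_{k,k}$, then $X_j\in(X_{l,l},X_{l+1,l+1}]$ for some $k\le l<n$. Hence $X_j$ is within $t$ of the different observation $X_{l,l}$. The same reasoning applies below $X_{1,k}$. The interval $[X_{1,k},X_{k,k}]$ meets finitely many of the intervals $[it,(i+1)t)$, $i\in\mathbb Z$. Almost surely, each of these that receives one observation eventually receives two. Thus $D_n\le t$ for all large $n$. □

## 5. Inconsistency with compact support: The case of infinite entropy

When (E) fails, a few isolated observations can exclude all small kernels of high likelihood while leaving a long and thin one available.

**THEOREM 5.** *Assume* (K1)–(K3). *Let $g$ be a density with compact support and $0<\alpha<1$. Consider the densities $f=(1-\alpha)g+\alpha u$, where $u$ is a bounded density with compact support.*

(i) *If $g$ satisfies* (E), *then $J_n\to0$ almost surely for every such $f$.*

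(ii) *If $g$ does not satisfy* (E), *there is such an $f$ for which $J_n$ does not tend to zero in probability, however $H_n$ is chosen in* (1.3).

**PROOF.** (i) We have $\log_+(f\star U_H)\le\log_+(g\star U_H)+\log(1+\sup u)$ and $\int u\log_+(g\star U_H)\le\sup u$. So $f$ satisfies (E), and Theorem 1 applies.

(ii) Let $g$ vanish outside $\rho B$, and let $e_1,\dots,e_d$ be the coordinate vectors. Put

$$z_i=(\rho+10i)e_1,\qquad\Sigma=(\rho+10d+10)B,\qquad S=\Sigma\setminus\bigcup_{i=1}^d(z_i+2B).$$

Let $\mathcal F$ be the class of densities that vanish outside $\Sigma$ and are at least $(1-\alpha)g+\alpha1_S/(2|S|)$.

*Step 1.* We show that for each $k\ge1$ there is $G_k\in\mathcal H$ such that

$$\inf_{f\in\mathcal F}\mathbb P_f\big(L_n(G_k)\ge k^2\big)\to1\quad\text{as }n\to\infty.\tag{5.1}$$

Take $H\in\mathcal H$ with $\|H\|=1$, and put $G=5H/r$ and $E=5HB$. With $c=mr^d|B|$, we have $K_G\ge c1_E/|E|\ge c5^{-d}U_H$. As $q$ is bounded away from zero on $\Sigma$, (3.4) bounds $\int f/(f\star K_G)$ uniformly in $H$ and $f\in\mathcal F$. This controls the negative part of $\log(f\star K_G)$, and so

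$$\int f\log(f\star K_G)\ge(1-\alpha)\int g\log_+(g\star U_H)-C,$$

where $C$ is independent of $H$ and $f$. Since $g$ violates (E), we can choose $G=G_k$ so that the right side exceeds $k^2+2$.

For every $x\in\Sigma$ we have $|S\cap(x+E)|>0$. This is clear for $x\in S$. If $x\in z_i+2B$, the point at distance $9/2$ from $x$ along a longest axis of $E$ is interior to both $S$ and $x+E$. By continuity and compactness, $f\star K_{G_k}$ is then bounded below on $\Sigma$ by a positive constant independent of $f\in\mathcal F$.

As $K_{G_k}$ is also bounded, (1.7) shows that the following inequalities hold with probability tending to one, uniformly over $\mathcal F$:

$$f^{(j)}_{n,G_k}(X_j)\ge\tfrac12\,f\star K_{G_k}(X_j)\ \text{ for all }j\le n,\qquad\frac1n\sum_j\log(f\star K_{G_k})(X_j)\ge k^2+1.$$

This proves (5.1).

*Step 2.* For $k\ge1$ and $i\le d$, let $B_{k,i}$ be the ball with center $z_i+2^{-k}e_i$ and radius $2^{-k}/(6d)$. These balls are disjoint, and $B_{k,i}\subset z_i+B$. Choose integers $n_k$ with $n_1\ge4d/\alpha$, $n_{k+1}\ge2n_k$ and $n_k|B_{k,1}|\ge1$, so large that the infimum in (5.1) at $n=n_k$ is at least $1-1/k$. Then $\beta=d\sum_k1/n_k\le\alpha/2$, and the density

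$$f=(1-\alpha)g+(\alpha-\beta)\frac{1_S}{|S|}+\sum_{k,i}\frac{1_{B_{k,i}}}{n_k|B_{k,i}|}$$

belongs to $\mathcal F$ and has the required form.

Let $n=n_k$. Let $\Omega_k$ be the event that each $B_{k,i}$ contains exactly one of $X_1,\dots,X_n$, say $Y_i$, and that the balls $B_{l,i}$ with $l>k$ contain none. Then

$$\mathbb P(\Omega_k)\ge\frac{n(n-1)\cdots(n-d+1)}{n^d}\Big(1-\frac{2d}n\Big)^n\to e^{-2d}.$$

*Step 3.* On $\Omega_k$, suppose that $\|H\|\le1/R$ and $L_n(H)>-\infty$. For each $i$ there is another observation $Y_i'\in Y_i+RHB$. It lies in $z_i+2B$, hence in some $B_{l,i}$ with $l<k$. Since $2^{-l}+2^{-k}\le3(2^{-l}-2^{-k})$, we can write

$$Y_i'-Y_i=\lambda_i(e_i+w_i),\qquad\lambda_i\ge2^{-k},\quad|w_i|\le1/(2d).$$

The matrix with columns $w_i$ has norm at most $1/2$. So the determinant of these $d$ differences is at least $2^{-(k+1)d}$ in absolute value. They all lie in $RHB$, and Hadamard's inequality gives $|\det H|\ge(2^{k+1}R)^{-d}$. By (1.6),

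$$L_n(H)\le\log M+d\log(2^{k+1}R),$$

which is less than $k^2-\eta_n$ for large $k$. Comparison with $G_k$ in (1.3) now gives $\liminf_k\mathbb P(\|H_{n_k}\|>1/R)\ge e^{-2d}$. By Theorem 2, $J_n$ does not tend to zero in probability. □

**REMARK 3.** By Lemma 4(C), part (ii) applies to the diagonal and full cones in the plane with $g(x,y)=1/(y\log^2y)$ on $(0,1)\times(0,1/e)$. For the resulting density, cross-validation of one smoothing factor is strongly consistent, whereas cross-validation of one factor per coordinate is not even weakly consistent.

## 6. The exact error when the gap decreases slowly

We now take the scalar cone, write $H_n=h_nI$, and abbreviate $hI$ to $h$ in subscripts and arguments. We assume:

(K4) $K(x)$ is a bounded nonincreasing function of $|x|$, positive for $|x|<1$ and zero for $|x|>1$.

Then (K3) holds, and so does (K2) with $R=1$ and any $r<1$. Define

$$\bar f_h=f\star K_h,\qquad\Lambda(h)=\int f\log\bar f_h,\qquad\Delta(h)=\int f\log(f/\bar f_h),\qquad b(h)=\int|\bar f_h-f|.$$

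**THEOREM 6.** *Assume* (K1), (K4) *and $\eta_n=O(1/n)$. Let the biases $\Delta$ and $b$ be finite and regularly varying at zero with positive indices. If*

$$D_n\to0\quad\text{and}\quad\frac{\log D_n}{\log n}\to0\tag{6.1}$$

*almost surely (resp. in probability), then $h_n/D_n\to1$ and $J_n/b(D_n)\to1$ in the same sense.*

**PROOF.** Lemma 2 gives (3.1). We argue pathwise along a subsequence on which (6.1) holds. By Theorem 3, $h_n\to0$, and we know that $h_n\ge D_n$. Fix $\lambda>1$. Lemma 9 below and (1.3) give

$$\Delta(h_n)\le\Delta(\lambda D_n)+O(n^{-1/20}),\qquad J_n=b(h_n)+O(n^{-1/5}).\tag{6.2}$$

Let $\gamma>0$ be the index of $\Delta$. Potter's bounds [Bingham, Goldie and Teugels (1987), Theorem 1.5.6] give, for $0<t\le h$ and $h$ small enough,

$$\lambda^{-1}(h/t)^{\gamma/2}\le\Delta(h)/\Delta(t)\le\lambda(h/t)^{2\gamma}.$$

Corresponding bounds hold for $b$. With (6.1), they show that $\Delta(D_n)$ and $b(D_n)$ are at least $n^{-o(1)}$, so the remainders in (6.2) are negligible. It follows that $\limsup(h_n/D_n)^{\gamma/2}\le\lambda^{1+\gamma}$. Letting $\lambda\downarrow1$ gives $h_n/D_n\to1$, and then $b(h_n)/b(D_n)\to1$. □

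**LEMMA 9.** *Assume* (K1), (K4) *and* (3.1), *and fix $\lambda>1$. Almost surely, uniformly over $h\in\Gamma_n=[n^{-1/(20d)},1]$,*

$$J_n(h)=b(h)+O(n^{-1/5}),\qquad L_n(h)\le\Lambda(h)+O(n^{-1/20}).$$

*Moreover $L_n(h)\ge\Lambda(h)-O(n^{-1/20})$, uniformly over those $h\in\Gamma_n$ with $h\ge\lambda D_n$.*

**PROOF.** The supremum of $|\mu_n-\mu|$ over all balls is $O(\sqrt{\log n/n})$ almost surely [Vapnik and Chervonenkis (1971)]. We have $K=\int_0^M1\{K>s\}\,ds$, and the sets $\{K>s\}$ are balls. Since $h^{-d}\le n^{1/20}$, it follows that for large $n$ all the functions $f_{n,h}$ and $f^{(j)}_{n,h}$ are uniformly within $n^{-2/5}$ of $\bar f_h$. Therefore

$$\int|f_{n,h}-\bar f_h|=2\int(\bar f_h-f_{n,h})_+\le2\int\min(\bar f_h,n^{-2/5})\le2n^{-1/5}\int\bar f_h^{1/2}.$$

By (3.11), this proves the assertion on $J_n(h)$.

Let $\ell(y)=\log\max(y,n^{-1/10})$, which has Lipschitz constant $n^{1/10}$. The functions $\Phi_h=\ell(\bar f_h)+d\log h$, $h\in\Gamma_n$, are uniformly $O(\log n)$. At each point they are continuous and nondecreasing in $h$, because $h^d\bar f_h$ is. Divide $\Gamma_n$ into $n$ intervals on each of which $\int f\Phi_h$ increases by $O(n^{-1}\log n)$. Using (1.7) at the endpoints and monotonicity in between, we get $\sup_h|\int\Phi_h\,d(\mu_n-\mu)|=O(n^{-2/5})$ almost surely. Hence, uniformly on $\Gamma_n$,

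$$\frac1n\sum_j\ell\big(f^{(j)}_{n,h}(X_j)\big)=\int f\,\ell(\bar f_h)+O(n^{-3/10}).\tag{6.3}$$

To remove the truncation, note that $0\le\ell(y)-\log y\le2n^{-1/20}y^{-1/2}$. Take $r=1/\lambda$ in (K2). By (3.4),

$$\Big(\int f\bar f_h^{-1/2}\Big)^2\le\int\frac{fq}{\bar f_h}\int\frac fq=O(1)$$

uniformly in $h\le1$. So the right side of (6.3) is $\Lambda(h)+O(n^{-1/20})$, while the left side is at least $L_n(h)$. If $h\ge\lambda D_n$, then (3.12) gives

$$\Big(\frac1n\sum_jf^{(j)}_{n,h}(X_j)^{-1/2}\Big)^2\le\frac{C_2}n\sum_j\frac1{q(X_j)}=O(1).$$

In that case the left side of (6.3) is at most $L_n(h)+O(n^{-1/20})$. □

**REMARK 4.** Let $f$ be the standard normal density, let $K$ and $\eta_n$ be as in Theorem 6, and put $\sigma^2=\int x_1^2K(x)\,dx$. For $h\le1$,

$$\frac{\bar f_h(x)}{f(x)}=\int K(z)\cosh(hx\cdot z)\,e^{-h^2|z|^2/2}\,dz=1+\tfrac12\sigma^2h^2(|x|^2-d)+O(h^4e^{|x|}),$$

and this ratio is at least $e^{-1/2}$. Hence $\Delta(h)\sim d\sigma^4h^4/4$ and $b(h)\sim\frac12\sigma^2h^2\,\mathbb E|\chi_d^2-d|$.

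Condition (6.1) holds in probability. For $d=1$, the extremes are stable, and the top spacing divided by a slowly varying sequence has an exponential limit law [BDD, (5.6)]. For $d\ge2$, Penrose (1998) shows that $\sqrt{2\log n}\,D_n-c_n$ has a Gumbel limit, where $c_n\sim(d-1)\log\log n$. Theorem 6 therefore gives, in probability,

$$\frac{J_n}{D_n^2}\to\frac{\sigma^2}2\,\mathbb E|\chi_d^2-d|\quad(d\ge1),$$

$$\frac{\log n}{(\log\log n)^2}\,J_n\to\frac{\sigma^2(d-1)^2}4\,\mathbb E|\chi_d^2-d|\quad(d\ge2).$$
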